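# A Short Proof of the Exact Variance Formula for Arbitrary Level Crossings in Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluctuations of a level crossing count show whether crossings are clustered or regularly spaced. Rawat, Morone, Heeger and Martiniani recently expressed the variance of this count, at any level, as a time integral involving the error function and Owen's $T$ function. We give a short proof under their assumptions: the process is zero-mean, stationary and Gaussian, and its autocorrelation function $r$ is twice differentiable, tends to zero and satisfies Geman's condition. Starting from the classical Rice formulas, we write a single Gaussian variable in polar form. Its squared radius is exponential, so the average over velocities collapses to one elementary integral over an angle. A substitution and the product rule then give the formula, with the special functions entering only through their definitions. The variance of the total number of crossings follows at once, as do the long-time Fano factors when $r$, $r'$ and $r''$ are integrable.

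---

Threshold crossings of a random signal model the spikes of a neuron [1] and the overloads of a structure [2]. For a smooth stationary Gaussian signal, the Kac–Rice formula [3], [4] gives their mean rate. That rate cannot distinguish bursts from evenly spaced events. The variance of the count can, and so can the Fano factor, which is the variance divided by the mean. Rawat *et al.* [5] obtained an explicit formula for this variance at an arbitrary level $u$. Our objective is a proof of their formula that can be checked in about a page.

The moments of crossing counts have been studied for decades; see the survey [6]. Cramér and Leadbetter and Ylvisaker [7]–[9] established the general integral formulas, and Steinberg *et al.* [10] had already treated $u=0$ explicitly. For general $u$, Azaïs *et al.* [11] and Cierco-Ayrolles *et al.* [12] gave expressions that retain an auxiliary integral. The difficulty lies in one moment of a noncentered bivariate normal law over a quadrant, which [5] evaluates through five lemmas and a table of normal integrals. A shorter route is available from known results. One first expresses the moment through the bivariate normal distribution function [13], [14], and then applies Owen's reduction of that function [15]. This combination is used for rectified neural networks, for example in [16]. One can also differentiate twice in the correlation, following Plackett [17] and Price [18], and integrate back from a degenerate law.

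The proof given here computes the moment directly. It needs no bivariate distribution function, no differentiation under an integral sign and no identity for Owen's function. Its tools are classical. The polar representation is that of Box and Muller [19]. Using it to replace a Gaussian tail by an angular average of exponentials is Craig's idea [20], and averaging such exponentials over a random argument is standard in the study of fading channels [21]. Sums and differences of velocities are used in [5], and Gaussian regression in [11], [22]. Our contribution is to apply the polar form to the *sum of the two velocities alone*, and to give a substitution after which all three terms of the formula appear together.

Section I gives the assumptions and the Rice formulas. Section II states the results, Section III treats zero and high levels, and Section IV compares the proofs. Appendix A contains the complete proof of the main theorem, and Appendix B derives the companion results.

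## I. Description of the Problem

Let $X_t$ be a zero-mean stationary Gaussian process with continuous paths and autocorrelation function $r(t)=\mathbb E[X_0X_t]$. As in [5], we assume throughout that:

- $0<r(0)<\infty$, $|r(t)|<r(0)$ for $t\ne0$, and $r(t)\to0$ as $t\to\infty$;
- $r$ is twice differentiable, so that the mean-square derivative $\dot X_t$ exists;
- Geman's condition [23] holds: $\int_0^\epsilon (r''(t)-r''(0))\,t^{-1}\,dt<\infty$ for some $\epsilon>0$.

For a lag $t>0$ we abbreviate
$$
r=r(t),\quad p=r'(t),\quad q=-r''(t),\quad r_0=r(0),\quad q_0=-r''(0),
$$
and we write $y^+=\max(y,0)$.

Let $N_u^\uparrow(T)$ and $N_u^\downarrow(T)$ count the upcrossings and downcrossings of $u$ in $(0,T]$, in the usual sense [9], and let $N_u(T)$ be their sum. For continuously differentiable paths, these are almost surely the times at which $X_t=u$ with positive and negative slope, respectively.

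### A. Mean of the Counting Processes

Let $f$ be the density of $X_0$. The Kac–Rice formula [4], [24], [25] states that
$$
\mathbb E[N_u^\uparrow(T)]=T\lambda,\qquad \lambda=f(u)\,\mathbb E[\dot X_0^+\mid X_0=u].
$$
Since $r'(0)=0$, the velocity $\dot X_0\sim\mathcal N(0,q_0)$ is independent of $X_0$. Hence
$$
\lambda=\frac1{2\pi}\sqrt{\frac{q_0}{r_0}}\;e^{-u^2/(2r_0)}. \tag{1}
$$
Downcrossings have the same rate, and total crossings have rate $2\lambda$.

### B. Variance of the Counting Processes

Under our assumptions the spectral measure has no atoms, and $(X_0,X_t,\dot X_0,\dot X_t)$ is nondegenerate for every $t>0$. Both facts are proved in Step 1 of Appendix A. The second-order Rice formula [7]–[9], which is also the starting point of [5], therefore applies. With $f_t$ the density of $(X_0,X_t)$, it reads
$$
\mathbb E\big[N_u^\uparrow(T)(N_u^\uparrow(T)-1)\big]=2\int_0^T(T-t)\,m^\uparrow(t)\,dt, \tag{2}
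$$
$$
m^\uparrow(t)=f_t(u,u)\;\mathbb E\big[\dot X_0^+\dot X_t^+\,\big|\,X_0=X_t=u\big].
$$
For downcrossings the positive parts are replaced by negative parts. For total crossings they are replaced by absolute values, and we call the resulting function $m(t)$. Geman's condition makes these moments finite at every level [22], and it is needed only for that purpose.

Since $T^2=2\int_0^T(T-t)\,dt$, Eq. (2) gives
$$
\operatorname{Var}[N_u^\uparrow(T)]=T\lambda+2T\int_0^T\Big(1-\frac tT\Big)\big(m^\uparrow(t)-\lambda^2\big)\,dt. \tag{3}
$$
It remains to evaluate $m^\uparrow(t)$.

## II. Main Result

The error function and Owen's $T$ function are
$$
\operatorname{Erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-x^2}dx,\qquad
\mathcal T(h,k)=\frac1{2\pi}\int_0^k\frac{e^{-h^2(1+x^2)/2}}{1+x^2}\,dx .
$$

**Theorem II.1** (Rawat *et al.* [5, Theorem II.1]). *Let $X_t$ satisfy the assumptions of Section I, and let $u\in\mathbb R$ and $T>0$. For $t>0$ put*
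$$
\alpha=\frac{r_0+r}{2[(q_0-q)(r_0+r)-p^2]},\qquad
\beta=\frac{r_0-r}{2[(q_0+q)(r_0-r)-p^2]},
$$
$$
\gamma=\frac{\sqrt2\,p\,u}{r_0+r},\qquad \delta=\frac1{r_0+r}.
$$
*Then $\alpha$ and $\beta$ are positive and finite, $\mathbb E[N_u^\uparrow(T)]=T\lambda$ with $\lambda$ as in (1), and*
$$
\operatorname{Var}[N_u^\uparrow(T)]=\mathbb E[N_u^\uparrow(T)]+2T\int_0^T\Big(1-\frac tT\Big)I^\uparrow\,dt,
$$
*where*
$$
\begin{aligned}
I^\uparrow=\frac{e^{-\delta u^2}}{4\pi^2\sqrt{r_0^2-r^2}}\Bigg[&\frac{e^{-\alpha\gamma^2}}{2\sqrt{\alpha\beta}}\bigg(1+\sqrt\pi\,\gamma\sqrt{\alpha+\beta}\;e^{\frac{\alpha^2\gamma^2}{\alpha+\beta}}\operatorname{Erf}\Big(\frac{\alpha\gamma}{\sqrt{\alpha+\beta}}\Big)\bigg)\\
&+\pi\,\frac{\alpha-\beta-2\alpha\beta\gamma^2}{\alpha\beta}\;\mathcal T\bigg(\gamma\sqrt{\frac{2\alpha\beta}{\alpha+\beta}},\sqrt{\frac\alpha\beta}\bigg)\Bigg]-\frac{q_0}{4\pi^2r_0}\,e^{-u^2/r_0}.
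\end{aligned}\tag{4}
$$
*The same formulas hold for $N_u^\downarrow(T)$.*

*Proof sketch.* Given $X_0=X_t=u$, the normalized difference and sum of the two velocities are independent, with laws $\mathcal N(\gamma,a)$ and $\mathcal N(0,b)$, where $a=1/(2\alpha)$ and $b=1/(2\beta)$. We write the sum in polar form and average over the radius and the difference. After a change of angle, with $S=a+b$ and $\psi_0=\arctan\sqrt{b/a}$, this leaves
$$
m^\uparrow(t)=\frac{e^{-\delta u^2}}{2\pi^2\sqrt{r_0^2-r^2}}\int_0^{\psi_0}(S\cos^2\psi-a)\,e^{-\gamma^2/(2S\cos^2\psi)}\,d\psi. \tag{5}
$$
The product rule splits the integrand into an exact derivative and the integrands that define $\operatorname{Erf}$ and $\mathcal T$. Appendix A gives every step.

**Theorem II.2** ([5, Theorem II.2]; see Appendix B). *Under the same assumptions, $\mathbb E[N_u(T)]=2T\lambda$ and*
$$
\operatorname{Var}[N_u(T)]=\mathbb E[N_u(T)]+2T\int_0^T\Big(1-\frac tT\Big)I\,dt,
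$$
*where*
$$
I=4I^\uparrow-\frac{e^{-\delta u^2}}{8\pi\sqrt{r_0^2-r^2}}\cdot\frac{\alpha-\beta-2\alpha\beta\gamma^2}{\alpha\beta}. \tag{6}
$$

In [5], the last term of (6) appears as the replacement of $\mathcal T$ by $\mathcal T-\tfrac18$.

**Corollary II.3** (see Appendix B). *Suppose in addition that $\int_0^\infty(|r|+|r'|+|r''|)\,dt<\infty$. Then $I^\uparrow$ and $I$ are integrable on $(0,\infty)$, and the long-time Fano factors are*
$$
\lim_{T\to\infty}\frac{\operatorname{Var}[N_u^\uparrow(T)]}{\mathbb E[N_u^\uparrow(T)]}=1+\frac2\lambda\int_0^\infty I^\uparrow dt,\qquad
\lim_{T\to\infty}\frac{\operatorname{Var}[N_u(T)]}{\mathbb E[N_u(T)]}=1+\frac1\lambda\int_0^\infty I\,dt .
$$

Since $r$, $r'$ and $r''$ are bounded, this hypothesis follows from the condition $\int_0^\infty t\,(|r|+|r'|+|r''|)\,dt<\infty$ used in [5].

## III. Applications

### A. Mean-Level Crossings

At $u=0$ the exponential factors in (5) equal one, and direct integration gives the classical arctangent formula [10]:
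$$
m^\uparrow(t)=\frac{\sqrt{ab}+(b-a)\arctan\sqrt{b/a}}{4\pi^2\sqrt{r_0^2-r^2}} .
$$

### B. High Thresholds

The integrand in (5) is nonnegative, and $a$, $b$, $\psi_0$ do not depend on $u$. Moreover, $\gamma$ is proportional to $u$ and $\delta>1/(2r_0)$. Hence $m^\uparrow(t)/\lambda$ decreases to zero as $|u|$ increases to infinity. For fixed $T$, dominated convergence in (3) now gives the familiar Poisson value
$$
\lim_{|u|\to\infty}\frac{\operatorname{Var}[N_u^\uparrow(T)]}{\mathbb E[N_u^\uparrow(T)]}=1 .
$$

## IV. Discussion

The simplification comes from the order of integration. Integrating one velocity over a half-line produces an error function at once, and the next integration must then cope with it. Integrating the polar radius produces an exponential of a square, whose Gaussian average is again elementary. Special functions therefore appear only at the last step. The five lemmas of [5] are not needed, nor are the separate moment and probability calculations of the route through [13]–[15]. Passing to sums and differences before conditioning also avoids inverting a $4\times4$ matrix, and it identifies $1/(2\alpha)$ and $1/(2\beta)$ as conditional variances.

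The argument uses the fact that the sum of the velocities is conditionally centered and independent of their difference. We make no claim for nonstationary processes or for higher moments.

## Appendix A. Proof of Theorem II.1

The mean is given by (1), and $\lambda^2$ is the term subtracted in (4). By (3), it suffices to show that $m^\uparrow(t)$ is the first term of (4). Fix $t>0$.

**Step 1: Nondegeneracy.** Write $r(s)=\int e^{i\omega s}\,dF(\omega)$. The measure $F$ has no atoms, because $r(s)\to0$ gives
$$
F(\{\omega\})=\lim_{L\to\infty}\frac1{2L}\int_{-L}^Lr(s)e^{-i\omega s}\,ds=0 .
$$
A nontrivial linear combination $c_1X_0+c_2\dot X_0+c_3X_t+c_4\dot X_t$ has variance
$$
\int\big|c_1+i\omega c_2+(c_3+i\omega c_4)e^{i\omega t}\big|^2\,dF(\omega).
$$
This is positive, since a nonzero entire function has only countably many zeros.

**Step 2: Conditioning.** Put
$$
(U_1,Z_1)=\frac{(X_t+X_0,\ \dot X_t-\dot X_0)}{\sqrt2},\qquad
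(U_2,Z_2)=\frac{(X_t-X_0,\ \dot X_t+\dot X_0)}{\sqrt2}.
$$
We have $\mathbb E[X_0\dot X_t]=-\mathbb E[\dot X_0X_t]=p$, $\mathbb E[\dot X_0\dot X_t]=q$ and $\mathbb E[X_s\dot X_s]=0$. The two pairs are therefore uncorrelated, hence independent, with covariance matrices
$$
\begin{pmatrix}r_0+r&p\\p&q_0-q\end{pmatrix},\qquad
\begin{pmatrix}r_0-r&-p\\-p&q_0+q\end{pmatrix}.
$$
The condition $X_0=X_t=u$ means $U_1=\sqrt2\,u$ and $U_2=0$, so
$$
f_t(u,u)=\frac{e^{-\delta u^2}}{2\pi\sqrt{r_0^2-r^2}}. \tag{A.1}
$$
By regression within each pair, $Z_1\sim\mathcal N(\gamma,a)$ and $Z_2\sim\mathcal N(0,b)$ are independent under this condition, where
$$
a=q_0-q-\frac{p^2}{r_0+r}=\frac1{2\alpha},\qquad b=q_0+q-\frac{p^2}{r_0-r}=\frac1{2\beta}.
$$
Both variances are positive by Step 1. From now on, $\mathbb E$ refers to this conditional law.

Two numbers are positive exactly when their product and their sum are positive. Since $\dot X_0\dot X_t=(Z_2^2-Z_1^2)/2$, we obtain
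$$
m^\uparrow(t)=f_t(u,u)\,K,\qquad K=\tfrac12\,\mathbb E\big[(Z_2^2-Z_1^2)^+\,\mathbf 1_{\{Z_2>0\}}\big]. \tag{A.2}
$$
For downcrossings the indicator is $\mathbf 1_{\{Z_2<0\}}$, which gives the same value by symmetry.

**Step 3: Polar form.** Represent $Z_2=\sqrt{2bW}\cos\theta$, where $W$ is exponential with mean one, $\theta$ is uniform on $(-\pi,\pi)$, and $W$, $\theta$, $Z_1$ are independent. Fix $|\theta|<\pi/2$, which is the range where $Z_2>0$, and put $v=b\cos^2\theta$. Averaging first over $W$ and then over $Z_1$ gives
$$
\tfrac12\,\mathbb E\big[(2vW-Z_1^2)^+\big]=v\,\mathbb E\big[e^{-Z_1^2/(2v)}\big]=v\sqrt{\frac v{a+v}}\;e^{-\gamma^2/(2(a+v))}.
$$
The first equality uses $\mathbb E(W-c)^+=e^{-c}$ for $c\ge0$. The second is the convolution of two normal densities. By Tonelli's theorem and evenness in $\theta$,
$$
K=\frac1\pi\int_0^{\pi/2}v\,e^{-\gamma^2/(2(a+v))}\sqrt{\frac v{a+v}}\;d\theta .
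$$
Let $S=a+b$ and substitute $\sqrt b\,\sin\theta=\sqrt S\,\sin\psi$. Squaring gives $a+v=S\cos^2\psi$, and differentiating gives $\sqrt v\,d\theta=\sqrt{a+v}\,d\psi$. The square root thus disappears:
$$
K=\frac1\pi\int_0^{\psi_0}(S\cos^2\psi-a)\,g\,d\psi,\qquad g=e^{-h^2/(2\cos^2\psi)}, \tag{A.3}
$$
where $h=\gamma/\sqrt S$ and $\tan\psi_0=k=\sqrt{b/a}$. With (A.1) and (A.2), this proves (5).

**Step 4: The three terms.** The product rule gives
$$
(S\sin\psi\cos\psi\;g)'=(2S\cos^2\psi-S-\gamma^2\tan^2\psi)\,g,
$$
which rearranges to
$$
2(S\cos^2\psi-a)\,g=(S\sin\psi\cos\psi\;g)'+\frac{\gamma^2g}{\cos^2\psi}+(b-a-\gamma^2)\,g .
$$
Integrate over $[0,\psi_0]$. For the first term, use $S\cos^2\psi_0=a$ and $S\sin^2\psi_0=b$. For the other two, put $x=\tan\psi$, so that $g=e^{-h^2(1+x^2)/2}$, and read off the definitions of $\operatorname{Erf}$ and $\mathcal T$:
$$
2\pi K=\sqrt{ab}\;e^{-\gamma^2/(2a)}+\gamma\sqrt{\frac{\pi S}2}\;e^{-h^2/2}\operatorname{Erf}\Big(\frac{hk}{\sqrt2}\Big)+2\pi(b-a-\gamma^2)\,\mathcal T(h,k). \tag{A.4}
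$$
Since $a=1/(2\alpha)$ and $b=1/(2\beta)$, we have
$$
S=\frac{\alpha+\beta}{2\alpha\beta},\qquad k=\sqrt{\frac\alpha\beta},\qquad h=\gamma\sqrt{\frac{2\alpha\beta}{\alpha+\beta}},
$$
$$
\frac{h^2}2=\alpha\gamma^2-\frac{\alpha^2\gamma^2}{\alpha+\beta},\qquad b-a-\gamma^2=\frac{\alpha-\beta-2\alpha\beta\gamma^2}{2\alpha\beta}.
$$
So (A.4) is, term by term, the square bracket in (4). By (A.1), the factor in front of that bracket is $f_t(u,u)/(2\pi)$. Hence $I^\uparrow=m^\uparrow(t)-\lambda^2$, as required. ∎

## Appendix B. Total Crossings and the Long-Time Limit

**Proof of Theorem II.2.** By (A.2) and the symmetry of $Z_2$, we have $\mathbb E(Z_2^2-Z_1^2)^+=4K$. Since $|y|=2y^+-y$,
$$
m(t)=\tfrac12f_t(u,u)\,\mathbb E|Z_2^2-Z_1^2|=4m^\uparrow(t)-\tfrac12f_t(u,u)\,(b-a-\gamma^2).
$$
Thus $m(t)-(2\lambda)^2$ is the function $I$ in (6). The analogue of (3) for total crossings completes the proof. ∎

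**Proof of Corollary II.3.** The functions $m^\uparrow$ and $m$ are nonnegative, and the factorial moments are finite for every $T$. Hence $I^\uparrow$ and $I$ are integrable on bounded intervals.

The functions $p$ and $q$ are Fourier transforms of finite measures, so they are uniformly continuous. Being integrable, they tend to zero, as does $r$. The expressions (4) and (6) are smooth functions of $(r,p,q)$ near the origin. They vanish at the origin, where $\alpha=\beta=1/(2q_0)$, $\gamma=0$ and $\delta=1/r_0$. Therefore $|I^\uparrow|+|I|=O(|r|+|p|+|q|)$ as $t\to\infty$, and both functions are integrable on $(0,\infty)$.

Divide the variances in Theorems II.1 and II.2 by the corresponding means and apply dominated convergence. ∎
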